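\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\ }

\begin{document}

\title{How fast can smooth feedback stabilize a nonholonomic system?\\
A threshold for uniform convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a smooth driftless system on $\R^n$ that satisfies the Lie algebra rank condition and whose input vector fields span, at the origin, a subspace of dimension between $2$ and $n-1$. We admit time-varying feedbacks $u(t,x)$ that vanish at $x=0$ and whose derivatives of all orders are bounded on compact sets of states, uniformly in $t$. Given a nondecreasing function $A\ge0$, we prove that some such feedback yields uniform global asymptotic stability with the uniform decay
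$\exp\bigl(-t\,e^{-A(t)\sqrt{\log t}}\bigr)$
if and only if $A$ is unbounded. In particular, every decay $\exp(-t^\beta)$ with $\beta<1$ is attainable, although smooth periodic feedback cannot even give an integrable decay. If only $q\ge2$ derivatives are required to be bounded, the critical value of $A$ is of order $\sqrt{\log q}$. Necessity follows from a gap theorem for general time-varying systems with $q$ bounded derivatives: the above decay with a constant $A<\sqrt{8\log q}$ forces the linearization to be uniformly exponentially stable.
\end{abstract}

\section{Introduction}

A nonholonomic system cannot be asymptotically stabilized by smooth time-invariant feedback \cite{Br}, but it can be by smooth time-periodic feedback. Coron \cite{Co} proved this for all driftless systems satisfying the rank condition, and explicit designs are given in \cite{Po,Sa}. The well-known drawback of these controllers is that they converge slowly. Much of the later literature obtains speed by giving something up. Homogeneous feedbacks converge exponentially but are not Lipschitz at the origin \cite{MM,MPS}. Other designs sample the state \cite{MS,Zu}, including the recent one in \cite{GHZ}, which achieves practical hyperexponential stabilization. The aperiodic laws of \cite{TL,YQ} give exponential convergence, but not in the class of uniformly stabilizing feedbacks with uniformly bounded derivatives.

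Teel, Lor\'{\i}a, Panteley and Popovi\'c \cite{TLPP}, continuing \cite{LPM}, keep both smoothness and uniformity, and drop periodicity. Their controllers for chained systems have derivatives bounded uniformly in time. With a nested Matrosov theorem they prove uniform global asymptotic stability (UGAS) under a persistency of excitation condition whose excitation period may grow as the state approaches zero. That analysis gives no rate of convergence. It leads one to ask whether aperiodic excitation can be faster than periodic excitation, and how fast it can be.

\begin{example}\label{ex}
Consider the nonholonomic integrator
\begin{equation}\label{integrator}
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot z=x_1u_2 .
\end{equation}
Under any smooth feedback that vanishes at the origin, the linearized closed loop contains the equation $\dot z=0$. If the feedback is periodic, the solutions cannot even decay uniformly like $t^{-1-\varepsilon}$ (Proposition \ref{prop:slow}). One might expect a polynomial barrier for aperiodic feedback as well. We shall see that there is none: one smooth feedback, with all derivatives bounded uniformly in time, gives UGAS with decay $\exp(-t^\beta)$ for every $\beta<1$. On the other hand, no such feedback gives the decay $\exp(-t/(\log t)^p)$, however large $p$ is.
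\end{example}

\subsection{Contributions of this paper}

We locate the boundary between these two behaviors. Our control results concern smooth driftless systems that satisfy the rank condition and have at least two, but fewer than $n$, independent input directions at the origin. For feedbacks that vanish at the origin and have all derivatives bounded uniformly in time, the decay
\[
\exp\bigl(-t\,e^{-A(t)\sqrt{\log t}}\bigr),\qquad A\ge 0\ \text{nondecreasing},
\]
is attainable exactly when $A$ is unbounded (Theorem \ref{thm:smooth}). This threshold does not depend on the dimension or on the degree of nonholonomy. With $q$ bounded derivatives, we determine the critical constant $A$ up to a bounded factor (Theorem \ref{thm:finite}). To our knowledge, no superpolynomial rate was previously known in these classes of feedback.

The negative statements follow from a result on general time-varying systems (Theorem \ref{thm:gap}). Classically, exponential stability of a smooth system implies that of its linearization. We show that certain subexponential rates already have this consequence.

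Several ingredients are borrowed. Away from the origin we use Coron's feedback, and small displacements are produced by the usual commutators of flows. That tiny, well-timed perturbations can have a large effect on a linear system with alternating phases of growth and decay goes back to Perron \cite{Pe}, and underlies Millionshchikov's method \cite{Mi}. The proof of Theorem \ref{thm:gap} uses Yomdin's idea \cite{Yo} of controlling the highest derivative of an evolving curve by shrinking its parameter interval.

Section \ref{sec:case} explains the construction on (\ref{integrator}). Section \ref{sec:gap} states the gap theorem. Section \ref{sec:control} states and proves the control results. Section \ref{sec:proof} proves the gap theorem, and Section \ref{sec:concl} concludes.

\subsection{Mathematical preliminaries}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\B(\Delta)$ for the closed ball of radius $\Delta$ about $0$. Smooth means $C^\infty$. We fix a smooth even function $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Consider
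\begin{equation}\label{sys}
\dot x=F(t,x),\qquad F(t,0)=0,\qquad (t,x)\in\R\times\R^n .
\end{equation}
The origin is UGAS if two conditions hold. First, $|x(t)|\le\alpha(|x(t_0)|)$ for some $\alpha\in\mathcal K_\infty$, all solutions and all $t\ge t_0$. Second, $x(t)\to0$ as $t-t_0\to\infty$, uniformly for $t_0\in\R$ and $x(t_0)$ in bounded sets.

\begin{definition}[Uniform smoothness]
Let $q\le\infty$. A function of $(t,x)$ is \emph{uniformly $C^q$} if it is $C^q$ and each of its partial derivatives of order at most $q$, including order zero, is bounded on every set $\R\times\B(\Delta)$.
\end{definition}

\begin{definition}[Rate]
For a nondecreasing, possibly constant, function $A:[1,\infty)\to[0,\infty)$ put
\[
\omega_A(t):=t\exp\bigl(-A(t)\sqrt{\log t}\bigr).
\]
The origin has \emph{local rate} $\omega_A$ if there are $\Delta,C>0$ such that, for all $t_0\in\R$, the solutions with $|x(t_0)|\le\Delta$ exist for all $t\ge t_0$ and satisfy
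\begin{equation}\label{rate}
|x(t)|\le C\exp\bigl(-\omega_A(t-t_0)\bigr)\qquad\forall\,t\ge t_0+1 .
\end{equation}
It has \emph{global rate} $\omega_A$ if such a $C$ exists for each $\Delta>0$.
\end{definition}

We use two known facts about smooth vector fields $f_1,\dots,f_m$.

\begin{fact}[Coron \cite{Co}]\label{fact:coron}
If the $f_j$ and their iterated brackets span $\R^n$ at every $x\ne0$, then there is a smooth function $u^c(t,x)$, of period $1$ in $t$ and with $u^c(t,0)=0$, such that the origin of $\dot x=\sum_j u^c_j(t,x)f_j(x)$ is globally asymptotically stable. By periodicity it is UGAS, so $|x(t)|\le\beta(|x(t_0)|,t-t_0)$ for some $\beta\in\mathcal{KL}$.
\end{fact}

\begin{fact}[see {\cite[Ch.~2]{Mo}}]\label{fact:comm}
Let $Y$ be plus or minus an iterated bracket of length $l\ge1$ of the $f_j$. There is a finite composition of flows of the $f_j$, each for time $\pm\theta$, which maps $x$ to $x+\theta^lY(x)+O(\theta^{l+1})$ as $\theta\downarrow0$, locally uniformly in $x$.
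\end{fact}

\section{The three-state integrator: a first look}\label{sec:case}

This section is informal and is not used in the proofs. Suppose that the state of (\ref{integrator}) has size $\rho=e^{-\ell}$. To cancel $z$, the point $(x_1,x_2)$ must enclose an area of order $\rho$. A smooth feedback moves it only at speed $O(\rho)$, which explains the slow convergence.

Suppose instead that $x_1$ holds an amplified copy of $z$, of size $a=\rho^{1/P}$ with $P$ large. A loop of diameter $\sqrt\rho$ can then be commanded by a function of $x_1$ that varies on the scale $a^2$. Its $j$th derivative has size $\sqrt\rho\,a^{-2j}$, which is small for $j<P/4$. Moreover, linear feedback amplifies exponentially, so producing the copy costs a time proportional to $\ell$.

The difficulty is that linear feedback amplifies all small states, including those much larger than $\rho$. We therefore amplify slowly, and meanwhile run shorter versions of the same procedure to keep the larger states in check. These shorter versions must erase $x_1$ when it is large and preserve it when it is small. The second input makes this possible. We write a tiny copy of $x_1$ into $x_2$, shrink $x_1$ by a known factor, subtract the suitably scaled copy, and undo the shrinking. Writing and subtracting are so weak that they can be switched off near the origin without creating large derivatives.

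The result is a hierarchy of procedures. The one of level $k$ reduces the state to $e^{-\ell_k}$. Each level is slower than the levels below it by a bounded factor, so level $k$ takes a time $t=\ell_ke^{O(k)}$. With $\log\ell_k$ of order $k^2$, this gives $\ell_k=t\,e^{-O(\sqrt{\log t})}$. The next theorem shows that a loss of this form cannot be avoided.

\section{A gap theorem for time-varying systems}\label{sec:gap}

\begin{theorem}\label{thm:gap}
Let $q\ge2$ be an integer. Suppose that $F$ and its partial derivatives in $x$ up to order $q$ are continuous, and are bounded on $\R\times\B(1)$. If the origin of (\ref{sys}) has local rate $\omega_A$ for a constant
\[
A<\sqrt{8\log q},
\]
then the linearization $\dot\xi=\frac{\partial F}{\partial x}(t,0)\,\xi$ is uniformly exponentially stable.
\end{theorem}

By stability in the first approximation, the origin of (\ref{sys}) is then locally uniformly exponentially stable. Thus a whole range of subexponential rates never occurs as the worst-case rate of such a system. No periodicity or recurrence in $t$ is assumed. Theorem \ref{thm:finite} below shows that the bound $\sqrt{8\log q}$ is optimal up to an absolute factor, already in $\R^3$.

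\section{Stabilization of driftless systems}\label{sec:control}

\subsection{The problem and its solution}

Consider
\begin{equation}\label{plant}
\dot x=\sum_{j=1}^m u_jf_j(x)=:f(x)u,\qquad x\in\R^n .
\end{equation}

\begin{assumption}\label{a1}
The $f_j$ are smooth and, together with their iterated Lie brackets, span $\R^n$ at every point.
\end{assumption}
\begin{assumption}\label{a2}
$2\le\operatorname{rank}f(0)<n$.
\end{assumption}

These assumptions cover chained systems of every dimension $n\ge3$. We let $\nu$ be the least integer such that the brackets of length at most $\nu$ span $\R^n$ at the origin. A \emph{feedback} is a function $u(t,x)$ with $u(t,0)=0$. When the vectors $f_j(0)$ are independent, this condition only says that the origin is an equilibrium.

\begin{theorem}\label{thm:smooth}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $A:[1,\infty)\to[0,\infty)$ be nondecreasing. The following are equivalent.
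\begin{enumerate}
\item[(i)] $A$ is unbounded.
\item[(ii)] Some uniformly $C^\infty$ feedback makes the origin of (\ref{plant}) UGAS with global rate $\omega_A$.
\item[(iii)] Some uniformly $C^\infty$ feedback gives the origin of (\ref{plant}) local rate $\omega_A$.
\end{enumerate}
\end{theorem}

For instance, for $0<p<1$ the decay $\exp(-t\,e^{-(\log t)^p})$ is attainable if and only if $p>1/2$.

\begin{theorem}\label{thm:finite}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $q\ge2$ be an integer.
\begin{enumerate}
\item[(a)] No uniformly $C^q$ feedback gives local rate $\omega_A$ with a constant $A<\sqrt{8\log q}$.
\item[(b)] Some uniformly $C^q$ feedback gives UGAS with global rate $\omega_A$, where $A=9\sqrt{\log(1300\,n\nu q^3)}$.
\end{enumerate}
\end{theorem}

Both aperiodicity and the second input direction are needed. This is the content of the next proposition, proved in Appendix \ref{app:slow}. Its periodic case is a center manifold argument that quantifies the familiar slowness of smooth periodic controllers.

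\begin{proposition}\label{prop:slow}
Let $f$ be smooth with $\operatorname{rank}f(0)<n$, and let $u$ be a uniformly $C^2$ feedback. Suppose that $u$ is periodic in $t$, or that $\operatorname{rank}f(0)=1$. Then there are no $\Delta>0$ and nonincreasing integrable $\sigma:[0,\infty)\to[0,\infty)$ such that $|x(t_0)|\le\Delta$ implies $|x(t)|\le\sigma(t-t_0)$ for all $t\ge t_0$.
\end{proposition}

\subsection{Proof of Theorems \ref{thm:smooth} and \ref{thm:finite}}

\subsubsection{Necessity}

Since $u(t,0)=0$, the linearized closed loop is $\dot\xi=f(0)\frac{\partial u}{\partial x}(t,0)\xi$. Choose $p\neq0$ with $p^\top f(0)=0$. Then $p^\top\xi$ is constant, so the linearization is not exponentially stable, and Theorem \ref{thm:gap} gives Theorem \ref{thm:finite}(a).

If $A$ is bounded, local rate $\omega_A$ implies local rate $\omega_{\sup A}$. Taking $q$ with $8\log q>(\sup A)^2$ proves (iii)$\Rightarrow$(i) in Theorem \ref{thm:smooth}. The implication (ii)$\Rightarrow$(iii) is trivial.

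\subsubsection{Sufficiency}

One construction proves both (i)$\Rightarrow$(ii) and Theorem \ref{thm:finite}(b).

\step{Normal form.}
After a linear change of coordinates, the first two rows of $f(0)$ are independent. Near $0$ choose a smooth invertible $m\times m$ matrix $Q(x)$ such that the first two rows of $fQ$ are $[I_2\ \ 0]$. Let $X_1,\dots,X_m$ be the columns of $fQ$. Their brackets of length at most $\nu$ also span $\R^n$ at $0$. The map
\[
(x_1,x_2,z)\mapsto\exp(x_1X_1)\circ\exp(x_2X_2)(0,0,z),\qquad z\in\R^{n-2},
\]
is a local diffeomorphism that preserves the first two coordinates. In the coordinates it defines, $X_1=\partial_{x_1}$, and $X_2=\partial_{x_2}$ on $\{x_1=0\}$. Cutting off its nonlinear part close enough to $0$ gives a global diffeomorphism that is linear outside a compact set. Such a change of coordinates does not affect the statements to be proved. After a dilation, and a rescaling of $Q$, we may therefore assume that on $\B(2)$ the substitution $u=Q(x)v$ gives
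\begin{equation}\label{normal}
\dot x_1=v_1,\quad \dot x_2=v_2,\quad \dot z=\sum_{j=2}^m b_j(x)v_j,\qquad b_2(0,x_2,z)=0 .
\end{equation}
An \emph{orientation} is an index $o\in\{1,2\}$. Given $o$, we write $y=x_o$, $w=x_{3-o}$, and $v_y,v_w$ for the corresponding inputs. Inputs that are not mentioned are zero.

\step{Slots and words.}
A \emph{slot} is a smooth map $U:[0,1]\times\R^n\to\R^m$ with $U(\tau,0)=0$. It acts on the state through $dx/d\tau=f(x)U(\tau,x)$. A \emph{word} is a sequence of slots, applied from left to right. Fix a smooth nondecreasing $\vartheta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. A bi-infinite word $(U_i)_{i\in\mathbb Z}$ defines the smooth feedback
\begin{equation}\label{clock}
u(t,x)=\vartheta'(t-i)\,U_i(\vartheta(t-i),x),\qquad t\in[i,i+1].
\end{equation}
As there is no drift, its solutions are those of the successive slots, reparametrized in time. It is uniformly $C^q$ if the $U_i$ are bounded in $C^q$ on each set $[0,1]\times\B(\Delta)$.

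The \emph{local slot} with input $v(\tau,x)$ is $U=\chi(2|x|)Q(x)v(\tau,x)$. It obeys (\ref{normal}) on $\B(1/2)$, leaves $\B(1)$ invariant, and leaves points outside $\B(1)$ at rest. We use three kinds of slots.

A \emph{diagonal slot} of orientation $o$ and gain $\gamma\in[0,1]$ is the local slot with
\[
v_y=\gamma y,\qquad v_w=-2w .
\]

A \emph{reset} of precision $\ell\ge1$ is defined with $u^c$ and $\beta$ from Fact \ref{fact:coron}. Choose $r\ge\ell$ with $\beta(2e^{-r},0)\le e^{-\ell}$ and an integer $j\ge1$ with $\beta(1,j)\le e^{-\ell}$, and put
\[
U(\tau,x)=j\,\bigl(1-\chi(e^r|x|)\bigr)\,u^c(j\tau,x).
\]
This slot vanishes on $\B(e^{-r})$. Outside $\B(2e^{-r})$ it follows Coron's closed loop. Hence a solution that meets $\B(2e^{-r})$ stays in $\B(e^{-\ell})$ for the rest of the slot, and any other solution runs through $j$ periods of that loop. In particular the reset maps $\B(1)$ into $\B(e^{-\ell})$.

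The slots of the third kind, called \emph{kicks}, are local slots constructed in Lemma \ref{lem:stage}.

The \emph{linear prediction} of a word is the evolution of $(x_1,x_2)$ obtained by keeping only its diagonal slots and ignoring their cutoff. It multiplies $x_1$ and $x_2$ by positive time-dependent factors.

\begin{lemma}\label{lem:run}
There is a constant $c_0\ge1$ with the following property. Let a word consist of diagonal slots and of slots that vanish on $\B(e^{-r})$, where $r\ge1$. Let $x^\circ$ be an initial state and let $0<\eta\le e^{-r}/c_0$. Suppose that $|z^\circ|\le\eta$ and that the linear prediction satisfies $|x_1|,|x_2|\le\eta$ throughout. Then $(x_1,x_2)$ equals its linear prediction, and throughout the word
\[
|z-z^\circ|\le c_0|x_1^\circ x_2^\circ|,\qquad |x|\le c_0\eta .
\]
\end{lemma}

\begin{proof}
While $|x|\le e^{-r}<1/2$, only diagonal slots act. In each of them, whatever its orientation, $|x_1x_2|$ decays at rate $2-\gamma\ge1$, and (\ref{normal}) gives $|\dot z|\le c|x_1x_2|$ for a constant $c$. Thus $|z-z^\circ|\le c|x_1^\circ x_2^\circ|$ and $|x|\le3\eta+c\eta^2$. With $c_0=c+4$ the solution never reaches the boundary of $\B(e^{-r})$.
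\end{proof}

\begin{definition}
Let $1\le G\le d\le N$ and $r\ge1$. A family of \emph{blocks} with parameters $(N,G,d,r)$ is a family of words $W(o,\gamma)$ of length $N$, indexed by $o\in\{1,2\}$ and $\gamma\in[0,G]$, such that:
\begin{itemize}
\item every slot that is not diagonal vanishes on $\B(e^{-r})$;
\item the linear prediction of $W(o,\gamma)$ multiplies $y$ by $e^\gamma$ and $w$ by $e^{-d}$, and at intermediate times these factors are at most $e^\gamma$ and $1$, respectively.
\end{itemize}
\end{definition}

\step{One contraction stage.}
The next lemma combines given blocks into a word that contracts states much smaller than $e^{-r}$.

\begin{lemma}\label{lem:stage}
For each integer $q\ge2$ there is $r_*(q)\ge1+\log(2c_0)$ with the following property. Put $P=4\nu q$. Take a family of blocks with parameters $(N,G,d,r)$, where $r\ge r_*(q)$, and a number $\lambda\ge\max\{N,2Pr\}$. For each orientation there is a word made of these blocks and of kicks, called the stage of scale $\lambda$, such that:
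\begin{enumerate}
\item[(a)] it begins and ends with a block, no two kicks are adjacent, and its length is at most $48nq^2\lambda N/G$;
\item[(b)] each kick has $C^q$ norm at most $1$, vanishes on $\B(e^{-2(q+1)\lambda})$, and moves any state by at most $e^{-r}$;
\item[(c)] in its linear prediction, the factors of $y$ and $w$ never exceed $1$, and the final factor of $y$ is $1$;
\item[(d)] each solution that starts in $\B(e^{-\lambda})$ stays in $\B(e^{-r})$ and ends in $\B(e^{-(1+1/(2P))\lambda})$.
\end{enumerate}
The length and the final factor of $w$ do not depend on the orientation.
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ depend only on the system, and constants $C_q$ also on $q$. Put
\[
\rho=e^{-\lambda},\qquad a=\rho^{1/P},\qquad \delta=a\rho,\qquad K=a/\rho,\qquad \kappa=\delta^q .
\]
Since $a\le e^{-2r}$, we can make $a$ as small as we wish, in terms of $q$, by the choice of $r_*(q)$. In particular, each quantity $O(a)$ below is at most $\sqrt a\le e^{-r}$.

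Let $D$ be the least integer multiple of $d$ with $e^{-D}\le\delta^{q(q+1)}$, and let $R=\lceil D/G\rceil$. From $\rho^2\le\delta\le\rho$ and $G\le d\le N\le\lambda$ we get
\begin{equation}\label{DR}
\lambda\le D\le4q^2\lambda,\qquad D/d\le R\le2D/G .
\end{equation}
Define the dead-zone function $\psi_\varepsilon(s)=s\,(1-\chi(s/\varepsilon))$ for $0<\varepsilon\le1$. It vanishes for $|s|\le\varepsilon$, satisfies $|\psi_\varepsilon(s)-s|\le2\varepsilon$, and has $C^q$ norm at most $C_q\varepsilon^{1-q}$ on $[-1,1]$.

The stage of orientation $o$ consists of $n-1$ rounds. For $1\le i\le n-2$, round $i$ is the following sequence.
\begin{enumerate}
\item \emph{Pause:} $R$ blocks $W(o,0)$.
\item \emph{Store:} the kick $v_w=\kappa\psi_\delta(y)$.
\item \emph{Fall:} $D/d$ blocks $W(3-o,0)$.
\item \emph{Load:} the kick $v_y=e^{-D}\bigl[K\psi_\delta(z_i)-\kappa^{-1}\psi_{\kappa\delta}(w)\bigr]$.
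\item \emph{Rise:} $R$ blocks $W(o,D/R)$.
\item \emph{Steer:} the kick constructed in Appendix \ref{app:steer}.
\end{enumerate}
The input of the steering kick has $C^q$ norm at most $C_qa^3$ and vanishes for $|y|\le a^2$. It keeps a state $x=O(a)$ of size $O(a)$ and takes it to
\begin{equation}\label{steer}
x-(y/K)\,e_i+O(\delta),
\end{equation}
where $e_i$ is the unit vector of the coordinate $z_i$. The last round consists of items 1--5 only, with the term $K\psi_\delta(z_i)$ omitted.

The length is at most $6nRN$, so (\ref{DR}) gives (a). On $\B(1)$, the inputs of the store and load kicks have $C^q$ norms at most
\[
C_q\kappa\delta^{1-q}=C_q\delta
\quad\text{and}\quad
C_qe^{-D}\bigl[K\delta^{1-q}+\kappa^{-1}(\kappa\delta)^{1-q}\bigr]\le 2C_q\delta ,
\]
where we used $K\le1/\delta$. So all kicks have $C^q$ norm at most $C_qa^3$. They all vanish on $\B(\kappa\delta)$, and $\kappa\delta\ge\rho^{2(q+1)}$. This gives (b). In the linear prediction, the pause, the fall and the rise multiply $(y,w)$ by
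\[
(1,e^{-Rd}),\qquad(e^{-D},1),\qquad(e^D,e^{-Rd}),
\]
respectively. Together with the bounds on the intermediate factors of a block, this gives (c).

To prove (d), suppose that a round starts at $(y^\circ,w^\circ,z^\circ)$ with
\begin{equation}\label{round}
y^\circ=O(a),\qquad w^\circ=O(\rho),\qquad z^\circ=O(\rho).
\end{equation}
This holds for the first round. We apply Lemma \ref{lem:run} with $\eta=O(a)$ to the pause, the fall and the rise.
\begin{enumerate}
\item After the pause, $y=y^\circ$ and $w=O(e^{-D})=O(\kappa\delta)$. The change in $z$ is $O(a\rho)=O(\delta)$.
\item After the store kick, $y=y^\circ$ and $w=\kappa(y^\circ+O(\delta))$. The change in $z$ is $O(\kappa a)=O(\delta)$.
\item After the fall, $y=e^{-D}y^\circ$ and $w$ has the same value as before. The change in $z$ is $O(\kappa a^2)=O(\delta)$.
\item During the load kick $w$ is constant, and $\kappa^{-1}\psi_{\kappa\delta}(w)=y^\circ+O(\delta)$. While $|z-z^\circ|\le\rho$ we have $v_y=O(e^{-D}a)$, so $z=z^\circ+O(\delta)$ throughout. The two terms $e^{-D}y^\circ$ cancel, and the kick ends with $y=e^{-D}K(z_i^\circ+O(\delta))$.
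\item After the rise, $y=K(z^\circ_i+O(\delta))=O(a)$, $w=O(\delta)$ and $z=z^\circ+O(\delta)$.
\item By (\ref{steer}), the round ends with $y=O(a)$, $w=O(\delta)$, $z_i=O(\delta)$, and $z_j=z_j^\circ+O(\delta)$ for $j\ne i$.
\end{enumerate}
Thus (\ref{round}) holds again, and after $n-2$ rounds $z=O(\delta)$. In the last round the load kick ends with $y=O(e^{-D}\delta)$, so the rise ends with $y=O(\delta)$. The final state is $O(a\rho)$, hence of norm at most $\sqrt a\,\rho$. The state is $O(a)$ at all times. This proves (d).
\end{proof}

\step{The hierarchy of blocks.}
Let $(q_k)_{k\ge2}$ be integers and $\ell_0$ a number such that
\begin{equation}\label{qk}
2\le q_k\le q_{k+1}\le q_k+1,\qquad r_*(q_k)\le\ell_0+k-2 .
\end{equation}
Put $P_k=4\nu q_k$ and $M_k=1300\,n\nu q_k^3$. For Theorem \ref{thm:finite}(b) take $q_k\equiv q$ and $\ell_0=r_*(q)$. For Theorem \ref{thm:smooth} take $q_2=2$ and $\ell_0=r_*(2)$, and let $q_k\to\infty$ so slowly that (\ref{qk}) holds and
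\begin{equation}\label{slow}
9\log M_{k+3}\le A(k)\qquad\text{for all large }k .
\end{equation}
This is possible because $A(k)\to\infty$.

We now define numbers $\ell_k$ and blocks $W_k(o,\gamma)$ of \emph{level} $k$, with parameters $(N_k,G_k,d_k,r_k)$.

For $k=0,1$, the word $W_k(o,\gamma)$ is the diagonal slot of orientation $o$ and gain $\gamma$, followed by a reset of precision $\ell_k$. Here $N_k=d_k=2$, $G_k=1$, and $r_k\ge\ell_k$ is the number $r$ of that reset. We set $\ell_{k+1}=2P_{k+2}r_k$.

For $k\ge2$ we set
\begin{equation}\label{levels}
G_k=\ell_k,\qquad r_k=6(q_k+1)\ell_k,\qquad \ell_{k+1}=M_k^{\,k}\,\ell_k .
\end{equation}
Since $12P_{k+2}(q_k+1)\le144\nu q_k^2\le M_k$, we have
\begin{equation}\label{sep}
\ell_k\le r_k,\qquad 2P_{k+2}\,r_k\le\ell_{k+1}\qquad\forall\,k\ge0 .
\end{equation}
For $k\ge2$, the word $W_k(o,\gamma)$ has three parts:
\begin{itemize}
\item the \emph{prefix} $W_{k-1}(o,0)$;
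\item the stages of orientation $o$, built with $q=q_k$ from blocks of level $k-2$, whose scales are the numbers $\lambda_j=(1+1/(2P_k))^j\ell_{k-1}$, $j\ge0$, that are smaller than $3\ell_k$, in increasing order;
\item the \emph{tail}, made of $R_k=\lceil\ell_k/G_{k-2}\rceil$ blocks $W_{k-2}(o,\gamma/R_k)$.
\end{itemize}
The kicks introduced by these stages are said to have level $k$. They do not depend on $\gamma$.

\begin{lemma}\label{lem:levels}
For each $k\ge0$ the words $W_k$ are well defined and form a family of blocks, with $N_k\le\ell_{k+1}$. A solution that starts $W_k(o,\gamma)$ in $\B(1)$ ends it in $\B(e^{-\ell_k})$. If $k\ge2$, that solution stays in $\B(e^{-r_{k-2}})$ after the prefix.
\end{lemma}

\begin{proof}
The cases $k=0,1$ are immediate. Let $k\ge2$ and argue by induction. Lemma \ref{lem:stage} applies, because $r_{k-2}\ge\ell_0+k-2\ge r_*(q_k)$ and $\lambda_j\ge\ell_{k-1}\ge\max\{N_{k-2},2P_kr_{k-2}\}$.

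By Lemma \ref{lem:stage}(b) and (\ref{sep}), all slots that are not diagonal vanish on $\B(e^{-r_k})$. By Lemma \ref{lem:stage}(c), the linear prediction has the required form, with $d_k$ independent of $o$ and $\gamma$. The tail alone gives $d_k\ge R_kd_{k-2}\ge\ell_k=G_k$. Each diagonal slot contributes at most $2$ to $d_k$ and is followed by a reset, so $d_k\le N_k$.

Put $E_k=N_k/G_k\ge1$. We have $\sum_j\lambda_j\le3(2P_k+1)\ell_k\le27\nu q_k\ell_k$. Adding the lengths of the three parts and using $N_{k-1}\le\ell_k$ gives
\[
E_k\le1+(48\cdot27\,n\nu q_k^3+2)E_{k-2}\le M_kE_{k-2}.
\]
As $E_0=E_1=2$, it follows that $E_k\le2M_k^{k/2}\le M_k^k$. That is, $N_k\le\ell_{k+1}$.

Finally, the prefix takes $\B(1)$ into $\B(e^{-\ell_{k-1}})$. By Lemma \ref{lem:stage}(d), the stages take that ball into $\B(e^{-3\ell_k})$ without leaving $\B(e^{-r_{k-2}})$. In the tail, Lemma \ref{lem:run} with $\eta=e^{-2\ell_k}$ gives $|x|\le c_0e^{-2\ell_k}\le e^{-\ell_k}$.
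\end{proof}

\step{The feedback.}
For $j\ge1$, the word $V_j=W_{2j}(1,0)$ is both an initial and a final segment of $V_{j+1}$. So there is a bi-infinite word that coincides with $V_jV_j$ on the time interval $[-N_{2j},N_{2j}]$ for every $j\ge1$. Let $u$ be its feedback (\ref{clock}).

The word uses two resets, a compact family of diagonal slots, and finitely many different kicks of each level. The kicks of level $k$ have $C^{q_k}$ norm at most $1$. Hence $u$ is uniformly $C^q$ if $q_k\equiv q$, and uniformly $C^\infty$ if $q_k\to\infty$.

\step{Boundedness.}
Let $|x(t_0)|\le\Delta$. During a slot, or part of one, a solution starting with norm at most $\Delta'\ge1$ stays in $\B(\beta(\Delta',0))$. Among any three consecutive slots there is a reset. As long as the state is outside $\B(1)$ at integer times, the local slots leave it at rest and the resets advance it through whole periods of Coron's closed loop. By Fact \ref{fact:coron}, there is therefore an integer $t_1\in[t_0,t_0+T_\Delta]$ with $x(t_1)\in\B(1)$, where $T_\Delta$ depends only on $\Delta$. The state is in $\B(1)$ at all later integer times. So the solution is bounded on $[t_0,\infty)$ by a constant that depends only on $\Delta$.

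\step{Rate of convergence and UGAS.}
Fix $k\ge2$. We claim that
\begin{equation}\label{hold}
|x(t)|\le e^{-\ell_{k-2}}\qquad\forall\,t\ge t_1+2\ell_{k+2}+1 .
\end{equation}
Choose $j\ge k$ so large that $V_jV_j$ covers $[t_1,t]$. Repeatedly replace each block of level at least $k+2$ by its constituents. This writes $V_jV_j$ as a succession of blocks of level $k$ or $k+1$. Consecutive blocks are separated by at most one kick, and that kick has level at least $k+2$.

Each of these blocks that starts at or after $t_1$ ends in $\B(e^{-\ell_k})$. The first of them ends no later than $t_1+2\ell_{k+2}+1$. A separating kick moves the state by at most $e^{-r_k}\le e^{-\ell_k}$, so every subsequent block starts in $\B(2e^{-\ell_k})$. Such a block begins with $W_{k-1}(o,0)$, during which Lemma \ref{lem:run} gives
\[
|x|\le2c_0e^{-\ell_k}\le e^{-r_{k-1}} .
\]
In the rest of the block, Lemma \ref{lem:levels}, applied at level $k$ and if necessary at level $k+1$, gives $|x|\le e^{-r_{k-2}}$. This proves (\ref{hold}).

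Now let $T=t-t_0$ be large in terms of $\Delta$, and define $k$ by $\ell_{k+3}\le T<\ell_{k+4}$. Then (\ref{hold}) applies. By (\ref{levels}),
\[
\ell_{k-2}\ge T\,M_{k+3}^{-6(k+3)},\qquad \log T\ge\tfrac12k^2\log M_2 .
\]
Since $6\sqrt2<9$, for large $T$ we obtain
\[
|x(t)|\le\exp\Bigl(-T\exp\Bigl(-\frac{9\log M_{k+3}}{\sqrt{\log M_2}}\sqrt{\log T}\Bigr)\Bigr).
\]
If $q_k\equiv q$, this is the rate in Theorem \ref{thm:finite}(b). In the setting of Theorem \ref{thm:smooth}, we have $\log M_2\ge1$ and $T\ge k$, so (\ref{slow}) gives $|x(t)|\le\exp(-\omega_A(T))$. Bounded values of $T$ are covered by the constant in (\ref{rate}).

Estimate (\ref{hold}) also gives uniform global attractivity. The closed loop is locally Lipschitz uniformly in $t$, so small solutions stay small on time intervals of any fixed length, uniformly in $t_0$. With attractivity this gives uniform stability, and with the uniform bound above it gives UGAS. \qed

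\begin{remark}
The constant in (\ref{rate}) cannot be proportional to $|x(t_0)|$ when $\omega_A(t)\to\infty$. Such a bound would pass to the linearization and make it exponentially stable. The amplification of small states in the construction is therefore unavoidable.
\end{remark}

\section{Proof of Theorem \ref{thm:gap}}\label{sec:proof}

We may assume $A>0$. Let $J(t)=\frac{\partial F}{\partial x}(t,0)$, with transition matrix $\Phi(t,s)$. Choose $L\ge1$ such that
\[
|J(t)|\le L,\qquad |F(t,x)-J(t)x|\le L|x|^2\qquad\text{on }\R\times\B(1).
\]
Fix $\mu\in(1,q)$ with $A^2<8\log\mu$, and put
\[
T(\ell)=9e^{A^2/2}\,\ell\,e^{A\sqrt{\log\ell}} .
\]
Then $\omega_A(T(\ell))/\ell\to9$ as $\ell\to\infty$, and $\omega_A$ is eventually increasing. So for all large $\ell$, (\ref{rate}) gives
\begin{equation}\label{late}
|x(s)|\le\Delta,\quad t\ge s+T(\ell)\qquad\Longrightarrow\qquad|x(t)|\le e^{-8\ell}.
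\end{equation}
Call a pair $(\ell,H)$ of positive numbers \emph{admissible} if
\[
|\Phi(t,s)|\le e^{\ell+H(t-s)}\qquad\forall\,t\ge s .
\]
Every pair $(\ell,L)$ is admissible. The following two claims hold for $\ell\ge\ell_*$, where $\ell_*$ is large and does not depend on $H$.

\begin{claim}\label{c1}
If $(\ell,H)$ is admissible and $H\ge e^{-\ell/2}$, then $\bigl(4\ell+2HT(\ell),\,H/\mu\bigr)$ is admissible.
\end{claim}

\begin{proof}
Put $\varepsilon=e^{-2\ell}$, $\rho=e^{-4\ell-2HT(\ell)}$ and $h=H/\mu$. We first show that a solution with $|x(s)|\le\rho$ stays in $\B(\varepsilon)$. While it does, variation of constants and Gronwall's inequality give
\[
|x(t)|\le e^\ell\rho\,e^{(H+Le^\ell\varepsilon)(t-s)}\le e^\ell\rho\,e^{2H(t-s)} .
\]
For $t\le s+T(\ell)$ the right side is at most $e^{-3\ell}<\varepsilon$. For later times we use (\ref{late}).

Fix $s$ and a unit vector $\xi$. For $|p|\le1$ let $x(t,p)$ be the solution with $x(s,p)=p\rho\xi$. We measure this curve on the shrinking interval $I_t=\{p:|p|\le e^{-h(t-s)}\}$, by means of
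\[
m_j(t)=e^{-jh(t-s)}\max_{p\in I_t}|\partial_p^jx(t,p)|,\qquad m(t)=\max_{0\le j\le q}m_j(t).
\]
These functions are continuous, $m_0\le\varepsilon$, and $m(s)=\rho$. The $m_j$ are the sup norms of the derivatives of the curve after $I_t$ is rescaled to $[-1,1]$. Taylor's formula and the equivalence of norms on polynomials of degree less than $q$ therefore give
\begin{equation}\label{interp}
m\le c_q(m_0+m_q)
\end{equation}
for a constant $c_q\ge1$.

Differentiating (\ref{sys}) $q$ times in $p$ gives
\[
\partial_t\partial_p^qx=J(t)\,\partial_p^qx+e(t,p).
\]
Here $e$ is the sum of $\bigl(\frac{\partial F}{\partial x}(t,x)-J(t)\bigr)\partial_p^qx$ and of terms with at least two factors $\partial_p^jx$, whose orders add up to $q$. Hence $|e(t,p)|\le c\,e^{qh(t-s)}m(t)^2$ on $I_t$ whenever $m(t)\le1$. Since $q\ge2$, we have $\partial_p^qx(s,p)=0$. Also $I_t\subset I_\tau$ for $\tau\le t$, and $qh-H=(q/\mu-1)H>0$. As long as $m\le1$, variation of constants thus yields
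\[
m_q(t)\le c\,e^\ell\int_s^te^{-(qh-H)(t-\tau)}m(\tau)^2\,d\tau\le c'e^{3\ell/2}\max_{[s,t]}m^2 ,
\]
where $c$ and $c'$ do not depend on $\ell,H,s,\xi$.

If $m\le3c_q\varepsilon$ on $[s,t]$, it follows that $m_q(t)\le9c'c_q^2e^{-\ell/2}\varepsilon\le\varepsilon$. Then (\ref{interp}) improves the bound to $m(t)\le2c_q\varepsilon$. By continuity, $m(t)\le2c_q\varepsilon\le1$ for all $t\ge s$. Since $\partial_px(t,0)=\rho\,\Phi(t,s)\xi$, the inequality $m_1\le1$ gives $|\Phi(t,s)\xi|\le\rho^{-1}e^{h(t-s)}$, as claimed.
\end{proof}

\begin{claim}\label{c2}
If $(\ell,H)$ is admissible and $HT(\ell)\le\ell$, then the linearization is uniformly exponentially stable.
\end{claim}

\begin{proof}
Write $T=T(\ell)$. Then $|\Phi|\le e^{2\ell}$ on time intervals of length at most $T$. Let $|x(s)|=\rho:=e^{-7\ell}$. For $t\in[s,s+T]$, as long as $|x|\le2e^{2\ell}\rho$,
\[
|x(t)-\Phi(t,s)x(s)|\le Te^{2\ell}L\,(2e^{2\ell}\rho)^2=4LTe^{-\ell}\rho\le\rho/4 .
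\]
So both bounds persist up to $t=s+T$. By (\ref{late}),
\[
|\Phi(s+T,s)x(s)|\le e^{-8\ell}+\rho/4\le\rho/2 .
\]
Thus $|\Phi(s+T,s)|\le1/2$ for every $s$.
\end{proof}

We now iterate Claim \ref{c1} until Claim \ref{c2} applies. Take $\ell_0\ge\max\{\ell_*,\,2\log\mu,\,2\}$ and define
\[
H_k=L\mu^{-k},\qquad \ell_{k+1}=4\ell_k+2H_kT(\ell_k).
\]
Since $\ell_k\ge4^k\ell_0$, we have $H_k\ge e^{-\ell_k/2}$. By Claim \ref{c1}, all the pairs $(\ell_k,H_k)$ are admissible. It suffices to show that $H_kT(\ell_k)\le\ell_k$ for some $k$.

Suppose this never happens. Then $\ell_{k+1}\le6H_kT(\ell_k)$ for all $k$. In terms of $v_k=\sqrt{\log\ell_k}$, which tends to infinity, this reads
\[
v_{k+1}^2\le v_k^2+Av_k-k\log\mu+c
\]
for a constant $c$. Since $v_{k+1}\ge v_k$, it follows that
\begin{equation}\label{riccati}
v_{k+1}-v_k\le\frac A2-\frac{k\log\mu}{2v_k}+o(1).
\end{equation}
In particular $b:=\limsup v_k/k$ lies in $[0,A/2]$. For each $b'>b$ we have $v_k\le b'k$ for large $k$, and summing (\ref{riccati}) gives
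\[
b\le\frac A2-\frac{\log\mu}{2b'} .
\]
Letting $b'\downarrow b$ shows that $b>0$ and that
\[
A\ge2b+\frac{\log\mu}{b}\ge\sqrt{8\log\mu}.
\]
This contradicts the choice of $\mu$. \qed

\section{Conclusions}\label{sec:concl}

For driftless systems satisfying Assumptions \ref{a1} and \ref{a2}, polynomial convergence is not a necessary price of smoothness and uniformity. Aperiodic uniformly smooth feedback attains the decay $\exp(-t\,e^{-A(t)\sqrt{\log t}})$ for every nondecreasing unbounded $A$, and for no bounded $A$. The obstruction applies to any uniformly smooth system whose linearization is not uniformly exponentially stable.

The construction shows what is possible, but it is not a practical design. Its constants are very large, it uses the model exactly, and we make no claim about robustness of the rate. For finite $q$, the exact critical constant between the two bounds of Theorem \ref{thm:finite} remains open. So does the best rate under feedback that is analytic in the state, for which dead zones are not available.

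\begin{thebibliography}{99}
\bibitem{Br} R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983, pp.~181--191.
\bibitem{Co} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Systems}, vol.~5, pp.~295--312, 1992.
\bibitem{Po} J.-B. Pomet, ``Explicit design of time-varying stabilizing control laws for a class of controllable systems without drift,'' \emph{Systems Control Lett.}, vol.~18, pp.~147--158, 1992.
\bibitem{Sa} C. Samson, ``Control of chained systems: application to path following and time-varying point-stabilization of mobile robots,'' \emph{IEEE Trans. Automat. Control}, vol.~40, pp.~64--77, 1995.
\bibitem{MM} R.~T. M'Closkey and R.~M. Murray, ``Exponential stabilization of driftless nonlinear control systems using homogeneous feedback,'' \emph{IEEE Trans. Automat. Control}, vol.~42, pp.~614--628, 1997.
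\bibitem{MPS} P. Morin, J.-B. Pomet and C. Samson, ``Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop,'' \emph{SIAM J. Control Optim.}, vol.~38, pp.~22--49, 1999.
\bibitem{MS} P. Morin and C. Samson, ``Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, pp.~1--35, 1999.
\bibitem{Zu} A. Zuyev, ``Exponential stabilization of nonholonomic systems by means of oscillating controls,'' \emph{SIAM J. Control Optim.}, vol.~54, 2016.
\bibitem{GHZ} V. Grushkovskaya, M. Hrani\v{c}kov\'a and A. Zuyev, ``Hyperexponential stabilization of nonholonomic systems by oscillating controls,'' arXiv:2611.15324, 2026.
\bibitem{TL} Y.-P. Tian and S. Li, ``Exponential stabilization of nonholonomic dynamic systems by smooth time-varying control,'' \emph{Automatica}, vol.~38, pp.~1139--1146, 2002.
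\bibitem{YQ} H. Yuan and Z. Qu, ``Smooth time-varying pure feedback control for chained non-holonomic systems with exponential convergent rate,'' \emph{IET Control Theory Appl.}, vol.~4, 2010.
\bibitem{TLPP} A.~R. Teel, A. Lor\'{\i}a, E. Panteley and D. Popovi\'c, ``Matrosov's theorem using a family of auxiliary functions: an analysis tool to aid time-varying nonlinear control design,'' arXiv:math/0304255, 2003.
\bibitem{LPM} A. Lor\'{\i}a, E. Panteley and K. Melhem, ``UGAS of skew-symmetric time-varying systems: application to stabilization of chained form systems,'' \emph{European J. Control}, vol.~8, pp.~33--43, 2002.
\bibitem{Pe} O. Perron, ``Die Stabilit\"atsfrage bei Differentialgleichungen,'' \emph{Math. Z.}, vol.~32, pp.~703--728, 1930.
\bibitem{Mi} V.~M. Millionshchikov, ``A proof of the attainability of the central exponents of linear systems,'' \emph{Siberian Math. J.}, vol.~10, 1969.
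\bibitem{Yo} Y. Yomdin, ``Volume growth and entropy,'' \emph{Israel J. Math.}, vol.~57, pp.~285--300, 1987.
\bibitem{Mo} R. Montgomery, \emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications}. Amer. Math. Soc., 2002.
\bibitem{Ca} J. Carr, \emph{Applications of Centre Manifold Theory}. Springer, 1981.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{The steering kick}\label{app:steer}

We use the notation of the proof of Lemma \ref{lem:stage}. Write a vector $e=\pm e_i$ as a linear combination of the values at $0$ of brackets of the $X_j$ of length at most $\nu$. Composing the maps of Fact \ref{fact:comm} gives finitely many triples $(j_p,c_p,l_p)$, with $1\le l_p\le\nu$, that have the following property. For small $|x|$ and small $\theta\ge0$, following the fields $X_{j_p}$ successively for the times $c_p\theta^{1/l_p}$ leads from $x$ to
\begin{equation}\label{move}
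x+\theta e+O\bigl(\theta|x|+\theta^{1+1/\nu}\bigr),
\end{equation}
along a path of length $O(\theta^{1/\nu})$.

We first define an open-loop control that depends on the initial value $\eta$ of $y$. Put
\[
\theta(\eta)=\bigl[(1-\chi(\eta/a^2))\,\chi(\eta)\bigr]^{\nu!}\,\frac{|\eta|}{K}.
\]
Concatenate the lists of triples for $e=-e_i$ and $e=e_i$. For a triple of the first list, let $t_p(\eta)=c_p\theta(\eta)^{1/l_p}$ if $\eta>0$ and $t_p(\eta)=0$ otherwise. For the second list do the same with $\eta<0$. Because $l_p$ divides $\nu!$, each $t_p$ is smooth. It vanishes for $|\eta|\le a^2$ and for $|\eta|\ge2$. As $K=a^{1-4\nu q}$,
\[
\|t_p\|_{C^q}\le C_qK^{-1/\nu}a^{-2q}\le C_qa^{2q-1}\le C_qa^3 .
\]
Fix smooth functions $\varphi_p\ge0$ of integral $1$ with consecutive disjoint supports in $(0,1)$. Let $V(\tau,\eta)\in\R^m$ have the components
\[
V_j(\tau,\eta)=\sum_{p:\,j_p=j}t_p(\eta)\varphi_p(\tau).
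\]

By (\ref{normal}), under this control the coordinate $y$ at time $\tau$ is exactly
\[
Y_\tau(\eta)=\eta+\int_0^\tau V_y(\tau',\eta)\,d\tau' .
\]
The integral has $C^q$ norm at most $C_qa^3$ in $(\tau,\eta)$. For small $a$, each $Y_\tau$ is therefore a diffeomorphism of $\R$, and the derivatives of $(\tau,y)\mapsto Y_\tau^{-1}(y)$ of orders $1$ to $q$ are bounded by $C_q$. The steering kick is the local slot with input
\[
v(\tau,x)=V\bigl(\tau,Y_\tau^{-1}(y)\bigr).
\]
This input has $C^q$ norm at most $C_qa^3$. It vanishes for $|y|\le a^2$, since $Y_\tau$ is the identity there.

By uniqueness of solutions, a trajectory in $\B(1/2)$ that starts with $y=\eta$ receives exactly the control $V(\cdot,\eta)$. If the initial state is $O(a)$, then
\[
\theta(\eta)=O(\rho),\qquad \bigl|\theta(\eta)-|\eta|/K\bigr|\le2a^2/K=2\delta,\qquad \rho^{1/\nu}\le a .
\]
So the state remains $O(a)$, and (\ref{move}) gives (\ref{steer}).

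\section{Proof of Proposition \ref{prop:slow}}\label{app:slow}

Suppose that $\Delta$ and $\sigma$ exist. Then $\sigma(t)\to0$, and the origin is uniformly asymptotically stable.

\step{Periodic feedback.}
Let $T$ be the period. The period map is a $C^2$ local diffeomorphism. Its derivative at $0$ has the eigenvalue $1$, because $\operatorname{rank}f(0)<n$, and by stability it has no eigenvalue outside the closed unit disc. So there is a $C^2$ local center manifold of dimension $d\ge1$ \cite[Sec.~2.8]{Ca}. By stability, orbits that start in a small disc of this manifold remain on it.

In a chart, the Jacobian determinant of the restricted map has modulus $1+O(|x|)$. The $d$-dimensional volume of each iterate of the disc is therefore at least a positive constant times $\exp(-C\sum_{j\ge0}\sigma(jT))>0$. But the iterates shrink to the origin, which is a contradiction.

\step{Rank one.}
Choose coordinates in which the range of $f(0)$ is the first axis. Only the first row of the linearized matrix $J(t)$ can then be nonzero. The divergence of the closed loop is $J_{11}(t)+O(|x|)$. Applying Liouville's formula to $\B(\Delta)$ and using the integrability of $\sigma$, we get
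\[
\exp\int_s^tJ_{11}(\tau)\,d\tau\le C\sigma(t-s)^n\qquad\forall\,t\ge s .
\]
The right side is bounded and integrable in $t-s$, so the transition matrix of $J$ is bounded for $t\ge s$. Along solutions from $\B(\Delta)$ the nonlinear terms are $O(\sigma(t-t_0)|x|)$, so Gronwall's inequality gives $|x(t)|\le C|x(t_0)|$.

Since $n\ge2$, we have $|\dot x_n|\le C|x|^2$. For an initial state of norm $\varepsilon$, dominated convergence now gives
\[
\int_{t_0}^\infty|\dot x_n|\,dt\le C\varepsilon\int_0^\infty\min\{\varepsilon,\sigma(t)\}\,dt=o(\varepsilon).
\]
A solution that starts at a small nonzero point of the $x_n$ axis therefore does not converge to the origin, which is again a contradiction. \qed

\end{document}
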